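\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\roman*)}

\title{Error amplification, divergence, and the sharp dimension exponent\\
in a priori bounds for the Adam optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth strongly convex problems, gradient descent tolerates every relative
gradient error below one, whatever the number $d$ of parameters. We show that
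the corresponding threshold for the \emph{adaptive moment estimation (Adam)}
optimizer has the exponent $-1/2$ in $d$, even when the condition number stays
bounded. For every $\delta>0$ we construct \emph{stochastic optimization problems
(SOPs)} with i.i.d.\ data and a quadratic objective, whose condition number depends
only on $\delta$, such that every stochastic gradient has relative error at most
$d^{-1/2+\delta}$ and Adam with vanishing learning rates diverges to infinity.
If only the relative variance is required to be small, divergence persists for
all batch sizes up to $d^{1-3\delta}$. On the same objectives Adam amplifies bounded
gradient errors by the factor $d^{1/2-\delta}$. We prove pathwise a priori bounds
with the matching exponent, without convexity. We also show that every method
with bounded coordinatewise learning rates obeys an a priori bound on smooth
strongly convex problems, with a tolerance that is exponentially small in $d$,
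and that this smallness is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

The Adam optimizer of Kingma \& Ba \cite{KB} is the standard adaptive variant of
\emph{stochastic gradient descent (SGD)}. Its error analysis for strongly convex
SOPs in \cite{DDJW} assumes that the iterates stay bounded. Dereich, Do \& Jentzen
\cite{DDJ} verified this assumption for smooth strongly convex sample losses whose
gradient noise grows like $\|\theta\|^r$ with $r<1/2$. Their bounds hold along
every data sequence, and their constants grow with the dimension $d$.

This leaves open how accurate the gradients have to be to keep Adam bounded, and
whether the answer really depends on $d$. One may expect that it does not. Adam
moves each coordinate against the sign of an averaged partial derivative, and a
small error can reverse this sign only in coordinates that carry a small part of
the gradient. Accordingly, the familiar counterexamples use noise that is larger
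than the gradient.

We show that this expectation is wrong. Errors in many unimportant coordinates can
be passed on to fewer and fewer coordinates, and they can grow at each transfer.
This happens for a single well-conditioned quadratic objective, and the total
amplification comes arbitrarily close to $\sqrt d$ in the exponent.

\subsection{Main result: Divergence of Adam with almost exact gradients}

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.
Throughout, $\eps>0$, $\beta_1\in[0,1)$, and $\beta_2\in(\beta_1^2,1)$. Learning rates
$(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ are \emph{admissible} if they are non-increasing,
tend to zero, and satisfy $t_n:=\sum_{l=1}^n\gamma_l\to\infty$. The \emph{Adam process}
with initial value $\Theta_0\in\R^d$ and gradients $g_n\in\R^d$ is given by $m_0=v_0=0$ and
\begin{equation}\label{adam}
\begin{gathered}
m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad
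v_{n,i}=\beta_2v_{n-1,i}+(1-\beta_2)g_{n,i}^2,\\
\hat m_n=\frac{m_n}{1-\beta_1^n},\qquad \hat v_n=\frac{v_n}{1-\beta_2^n},\qquad
U_{n,i}=\frac{\hat m_{n,i}}{\eps+\sqrt{\hat v_{n,i}}},\qquad
\Theta_n=\Theta_{n-1}-\gamma_nU_n .
\end{gathered}
\end{equation}
The gradients are \emph{$(\rho,\sigma)$-accurate} for an objective function $F$ if
\begin{equation}\label{accurate}
\|g_n-\nabla F(\Theta_{n-1})\|\le\rho\|\nabla F(\Theta_{n-1})\|+\sigma
\qquad\text{for all }n\in\N .
\end{equation}
As a benchmark, let $F$ be $\mu$-strongly convex with Lipschitz gradient and minimizer
$\vartheta$. Under \eqref{accurate} with $\rho<1$, the direction $-g_n$ decreases $F$ whenever
$\|\nabla F\|>\sigma/(1-\rho)$. Plain gradient descent with admissible learning rates
therefore satisfies $\limsup_n\|\Theta_n-\vartheta\|\le\sigma/(\mu(1-\rho))$ in every dimension.

\begin{theorem}\label{main}
Let $\delta\in(0,1/2)$. Then there exist $\kappa,d_0\in\N$ and, for every $d\ge d_0$, a
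positive definite quadratic form $F\colon\R^d\to\R$ whose Hessian has condition number at
most $\kappa$, such that the following statements hold, with $\mu$ the smallest eigenvalue
of the Hessian.
\begin{enumerate}
\item For all $\beta_1,\beta_2,\eps$, all admissible learning rates, and all
$\sigma\ge\eps\sqrt d$ there exists an Adam process with $\Theta_0=0$ and
$(0,\sigma)$-accurate gradients such that
\begin{equation}\label{amplify}
\liminf_{n\to\infty}\|\Theta_n\|\ge d^{1/2-\delta}\,\sigma/\mu .
\end{equation}
\item Let $X$ and $X_{n,m}$, $(n,m)\in\N^2$, be independent and uniform on $[0,1]$. For all
$\beta_1,\beta_2$ there exists $d_1\ge d_0$ such that for all $d\ge d_1$, $\eps>0$, and
$M_0\in\{1,\dots,d\}$ there exists $\LL\in C^\infty(\R^d\times\R,\R)$ with the following
properties. For all $\theta\in\R^d$ and $x\in\R$ we have $\E[\LL(\theta,X)]=F(\theta)$ and
\begin{equation}\label{noise}
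\begin{split}
\|\nabla_\theta\LL(\theta,x)-\nabla F(\theta)\|&\le M_0\,d^{-1/2+\delta}\,\|\nabla F(\theta)\|,\\
\E\bigl[\|\nabla_\theta\LL(\theta,X)-\nabla F(\theta)\|^2\bigr]
&\le M_0\,d^{-1+2\delta}\,\|\nabla F(\theta)\|^2 .
\end{split}
\end{equation}
For every batch size $M\le M_0$, all admissible learning rates, and every $P<1$ there exists
a deterministic $\Theta_0$ such that the Adam process with
$g_n=\frac1M\sum_{m=1}^M\nabla_\theta\LL(\Theta_{n-1},X_{n,m})$ satisfies
\begin{equation}\label{diverge}
\mathbb P\bigl(\|\Theta_n\|\ge t_n/2\text{ for all }n\in\N\bigr)\ge P .
\end{equation}
\end{enumerate}
\end{theorem}

The objective in Theorem~\ref{main} does not depend on the hyperparameters. Item (i)
concerns the loss $F(\theta)+\langle x,\theta\rangle$ with data $\|x\|\le\sigma$, which belongs to
the class treated in \cite[Corollary 2.7]{DDJ}. Adam starts at the minimizer, leaves it, and
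then stays where the true gradient is at least $d^{1/2-\delta}$ times as large as the error.

In item (ii) with $M_0$ fixed, all stochastic gradients at a point agree up to a relative
error that vanishes as $d\to\infty$. For $\delta<1/3$ one may also take
$M_0=\lfloor d^{1-3\delta}\rfloor$. The variance is then at most $d^{-\delta}\|\nabla F\|^2$, so
SGD converges with batch size one, whereas Adam can diverge with every batch size up to
$d^{1-3\delta}$. Thus no choice of $\beta_1,\beta_2,\eps,M$ in terms of the condition number and the
noise level alone guarantees that Adam is bounded.

The construction is a worst case. It gives $\kappa=\exp(O(1/\delta))$ and very large
dimensions. In item (ii) the initial value is specially chosen, and the sample losses
oscillate rapidly and are not convex. We do not know whether item (ii) holds with convex
sample losses, or whether $\delta=0$ is possible at a finite condition number.

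\subsection{Matching a priori bounds}

The exponent $1/2$ in \eqref{amplify} and in the first line of \eqref{noise} is optimal.
To state this we put
\[
\Lambda=\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}\qquad\text{and}\qquad Q=(1+\Lambda)\sqrt d .
\]
If $\beta_1\le\beta_2$, then $\Lambda\le1+\sqrt{\beta_1}$ and hence $Q\le3\sqrt d$.

\begin{theorem}\label{upper}
Let $F\in C^1(\R^d,\R)$ have a Lipschitz gradient, assume that $F(\theta)\to\infty$ and
$\|\nabla F(\theta)\|\to\infty$ as $\|\theta\|\to\infty$, let the learning rates be admissible, let
$\rho\in[0,1/Q)$, $\sigma,r\in[0,\infty)$, and let $R_*=Q\sigma/(1-\rho Q)$. Then there exists
$c\in\R$ such that every Adam process with $\|\Theta_0\|\le r$ and $(\rho,\sigma)$-accurate
gradients satisfies
\[
\sup_{n\in\N}\|\Theta_n\|\le c\qquad\text{and}\qquad
\limsup_{n\to\infty}F(\Theta_n)\le\max\{F(\theta)\colon\|\nabla F(\theta)\|\le R_*\}.
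\]
If $F$ is $\mu$-strongly convex with minimizer $\vartheta$, then
$\limsup_n\|\Theta_n-\vartheta\|\le R_*/\mu$.
\end{theorem}

For strongly convex objectives and sufficiently small $\rho$, boundedness does not depend on
the second moment recursion at all. What this recursion provides is the polynomial
dependence on $d$. To see this we consider all processes
\begin{equation}\label{general}
\Theta_n=\Theta_{n-1}-\gamma_nD_n\hat m_n,
\end{equation}
where $\hat m_n$ is as in \eqref{adam} and the $D_n$ are arbitrary diagonal matrices with
entries in $[0,1/\eps]$. This includes Adam with any $\beta_2\in[0,1)$, AMSGrad, RMSprop, and Adagrad.

\begin{theorem}\label{universal}
Let $\eps>0$, $\bar\beta\in[0,1)$, and let the learning rates be admissible.
\begin{enumerate}
\item Let $F\colon\R^d\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer
$\vartheta$, and let $\rho=\frac14(3L/\mu)^{-(d+1)/2}$. Then there exists $c\in\R$ such that for all
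$\beta_1\in[0,\bar\beta]$ and $\sigma\ge0$ every process \eqref{general} with
$(\rho,\sigma)$-accurate gradients satisfies
$\sup_n\|\Theta_n-\vartheta\|\le c(\|\Theta_0-\vartheta\|+\sigma)$.
\item For every $\beta_1\in[0,1)$ and infinitely many $d$ there exist a positive definite
quadratic form on $\R^d$, with condition number bounded by an absolute constant, and a process
\eqref{general} with $(2^{-d},0)$-accurate gradients such that $\|\Theta_n\|\to\infty$.
\end{enumerate}
\end{theorem}

For strongly convex $F$, noise of size $C(1+\|\theta\|^r)$ with $r<1$ satisfies
\eqref{accurate} for every $\rho>0$ and a suitable $\sigma$. Item (i) therefore gives a priori
bounds, uniform in $\beta_2$ and in the batch size, for all $r<1$ and without convexity of the
sample losses. By Theorem~\ref{main}(ii), they fail at $r=1$.

\subsection{Literature review}

The closest a priori bounds are those in \cite{DGJR}, for diagonal quadratic losses and
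arbitrary bounded learning rates, and those in \cite{DDJ}. Proposition 2.3 of \cite{DDJ}
also allows mildly superlinear gradients, which we do not treat. Almost sure boundedness
with time-dependent $\beta_1,\beta_2$ is proved in \cite{BB}, and the stability of
deterministic RMSprop is studied in \cite{DHSE}. For non-adaptive methods with relative
gradient errors we refer to \cite{Gannot}.

Non-convergence examples for Adam go back to Reddi, Kale \& Kumar \cite{RKK}; see also
\cite{DDJW,HM,Kim} and, for sign descent, \cite{KRSJ}. Zhang et al.\ \cite{Zhang} prove that
Adam approaches a neighborhood of the critical points of a smooth finite sum when $\beta_2$
exceeds a problem-dependent threshold. They also prove divergence to infinity for small
$\beta_2$ when the relative variance is large. These examples for Adam rest on a bias in a
single coordinate in which the noise exceeds the gradient. Factors $\sqrt d$ enter the
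analysis of sign methods through comparisons of norms (cf.\ \cite{BPL}), and it is elementary
that a relative error of order $d^{-1/2}$ can turn one sign step uphill. We know of no earlier
result in which such errors accumulate along a trajectory at bounded condition number.

Several ingredients below are borrowed. Rare large gradients are used as in \cite{RKK}. The
logarithmic telescoping in Lemma~\ref{rms} is a variant of a standard device; see \cite{DBBU}.
The steering in Section~\ref{sec:lower} combines backstepping and averaging (cf.\ \cite{Khalil})
with pulse-width modulation. Proposition~\ref{downhill} is a nonlinear, quantitative relative of
the theorem that arbitrary sequences of projections onto finitely many affine subspaces are
bounded \cite{ADW,Meshulam,BT}. None of the cited results is needed in the proofs.

\subsection{Structure of this article}

Section~\ref{sec:upper} contains the a priori bounds, that is, Theorem~\ref{upper} and
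Theorem~\ref{universal}(i). Section~\ref{sec:lower} constructs the amplifying objective and
proves Theorem~\ref{main} and Theorem~\ref{universal}(ii).

\section{A priori bounds under inexact gradients}\label{sec:upper}

In Subsection~\ref{sec:increments} we compare the increments of Adam with the smoothed sign
\[
f(x)=\frac{x}{\eps+|x|}.
\]
The two subsections after it contain the a priori bounds. From now on $\Theta(t)$ is the
piecewise linear path with $\Theta(t_n)=\Theta_n$, where $t_0=0$. For Adam we write $U(t)=U_n$
for $t\in(t_{n-1},t_n]$, so that $\dot\Theta=-U$ almost everywhere. For $\beta\in[0,1)$ and
$1\le l\le n$ let
\[
c_{n,l}(\beta)=\frac{(1-\beta)\beta^{n-l}}{1-\beta^n}\qquad\text{and}\qquad
\Delta_n(\beta)=\Bigl(\sum_{l=1}^n\beta^{n-l}(t_n-t_{l-1})^2\Bigr)^{1/2}.
\]
The weights $c_{n,l}(\beta)$ sum to one over $l$ and lie between $(1-\beta)\beta^{n-l}$ and
$\beta^{n-l}$. We have $\hat m_n=\sum_lc_{n,l}(\beta_1)g_l$ and
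$\hat v_{n,i}=\sum_lc_{n,l}(\beta_2)g_{l,i}^2$. For admissible learning rates, dominated
convergence gives $\Delta_n(\beta)\to0$. We abbreviate $\Delta_n=\Delta_n(\max\{\beta_1,\beta_2\})$.

\subsection{Estimates for the increments of Adam}\label{sec:increments}

\begin{lemma}\label{increment}
Let $K=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$, consider an Adam process, and for $x\in\R$ let
$\mathcal D_{n,i}(x)=(\sum_lc_{n,l}(\beta_2)|g_{l,i}-x|^2)^{1/2}$. Then $|U_{n,i}|\le K$,
$\bigl|\sqrt{\hat v_{n,i}}-|x|\bigr|\le\mathcal D_{n,i}(x)$, and
\begin{gather}
(\eps+|x|)(U_{n,i}-f(x))=(\hat m_{n,i}-x)+U_{n,i}\bigl(|x|-\sqrt{\hat v_{n,i}}\bigr),
\label{identity}\\
|U_{n,i}-f(x)|\le\frac{2K\mathcal D_{n,i}(x)}{\eps+|x|}.\label{close}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{increment}]
The bounds on the weights give $\sum_lc_{n,l}(\beta_1)^2/c_{n,l}(\beta_2)\le K^2$. By the
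Cauchy--Schwarz inequality, $|\hat m_{n,i}-x|\le K\mathcal D_{n,i}(x)$. For $x=0$ this yields
$|U_{n,i}|\le K$. The second claim is the triangle inequality in a weighted $\ell^2$ space.
Identity \eqref{identity} rearranges $(\eps+\sqrt{\hat v_{n,i}})U_{n,i}=\hat m_{n,i}$, and
\eqref{close} follows from it and the preceding bounds.
\end{proof}

\begin{lemma}\label{rms}
There exists $C$, depending only on $\beta_1$ and $\beta_2$, such that every Adam process with
non-increasing learning rates satisfies for all $1\le a<a'$ and all $i$ that
\[
(1-\beta_1^a)^2\sum_{n=a+1}^{a'}\gamma_nU_{n,i}^2\le\Lambda^2(t_{a'}-t_a)
+C\gamma_a\Bigl(1+\max_{a\le n\le a'}\log(1+\hat v_{n,i}/\eps^2)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{rms}]
We omit the index $i$. Let $b=\beta_1/\sqrt{\beta_2}$, $V_n=v_n+\eps^2$, and
$x_n=|m_n|/\sqrt{V_n}$. Then $(1-\beta_1^n)|U_n|\le x_n$ and
$V_n\ge\beta_2V_{n-1}+(1-\beta_2)g_n^2$. Using $1-y\le-\log y$, we obtain
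\[
x_n\le bx_{n-1}+(1-b)\Lambda\frac{|g_n|}{\sqrt{V_n}},\qquad
\frac{g_n^2}{V_n}\le\frac{1-\beta_2V_{n-1}/V_n}{1-\beta_2}
\le1+\frac{\beta_2}{1-\beta_2}\log\frac{V_n}{V_{n-1}} .
\]
In particular, $x_n^2\le\Lambda^2/(1-\beta_2)$ by induction. By convexity,
$x_n^2\le bx_{n-1}^2+(1-b)\Lambda^2g_n^2/V_n$. Hence
\[
x_n^2\le\Lambda^2+P_n-P_{n-1},\qquad\text{where}\qquad
P_n=\frac{\Lambda^2\beta_2}{1-\beta_2}\log\frac{V_n}{\eps^2}-\frac{b}{1-b}x_n^2 .
\]
Summation by parts gives
$\sum_{n=a+1}^{a'}\gamma_n(P_n-P_{n-1})\le2\gamma_a\max_{a\le n\le a'}|P_n|$, and the claim follows.
\end{proof}

\subsection{A priori bounds for Adam for coercive objective functions}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $L$ be a Lipschitz constant of $\nabla F$. We may assume $\min F=0$, so that
$\|\nabla F\|^2\le2LF$. The function $\cG(t)=\nabla F(\Theta(t))$ has Lipschitz constant
$L_1=LK\sqrt d$. For $t\in(t_{n-1},t_n]$ and $l\le n$, \eqref{accurate} implies
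$\|g_l-\cG(t)\|\le\rho\|\cG(t)\|+\sigma+2L_1(t_n-t_{l-1})$. By Lemma~\ref{increment} and
Minkowski's inequality, the vectors $\hat m_n-\cG(t)$ and
$(\sqrt{\hat v_{n,i}}-|\cG_i(t)|)_i$ therefore have norm at most
\[
E(t)=\rho\|\cG(t)\|+\sigma+2L_1\Delta_n .
\]
Multiply \eqref{identity}, with $x=\cG_i(t)$, by $f(\cG_i(t))$ and sum over $i$. Since
$|f(\cG_i)|\le f(\|\cG\|)$ and $\sum_i\cG_if(\cG_i)\ge\|\cG\|f(\|\cG\|)$, this gives
\begin{equation}\label{descent}
\tfrac{\mathrm d}{\mathrm dt}F(\Theta(t))=-\langle\cG,U\rangle
\le-f(\|\cG\|)\bigl(\|\cG\|-(\sqrt d+\|U\|)E\bigr).
\end{equation}

Fix $R>R_*$, so that $c_0=1-Q(\rho+\sigma/R)>0$, and let $\eta>0$ be small. The constants in
the $O(\eta)$ terms below depend neither on $\eta$, nor on the time, nor on the process. We
consider indices $a\ge n_1$, where $n_1$ is large and independent of the process, and in
particular $\gamma_n,\Delta_n\le\eta R$ for $n\ge n_1$. Put $Y=\|\cG(t_a)\|$. If $Y<R$, let $a'=a+1$ and
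call $[t_a,t_{a'}]$ a \emph{short} block. Otherwise let $a'$ be the first index with
$t_{a'}-t_a\ge\eta Y$ and call the block \emph{long}. In both cases
$t_{a'}-t_a\le2\eta\max\{Y,R\}$, and so on the block
\begin{equation}\label{within}
|F(\Theta(t))-F(\Theta_a)|\le O(\eta)\max\{Y,R\}^2\le O(\eta)(1+F(\Theta_a)).
\end{equation}

On a long block we have $\|\cG\|=(1+O(\eta))Y$, $f(\|\cG\|)=(1+O(\eta))f(Y)$, and
$E\le(\rho+\sigma/R+O(\eta))Y$. In particular, $\hat v_{n,i}\le9Y^2$ for $a\le n\le a'$. The quotient
$(1+\log(1+9Y^2/\eps^2))/(\eta Y)$ is bounded over $Y\ge R$. Hence, for large $n_1$,
Lemma~\ref{rms} shows that the time average of $\|U\|$ over the block is at most
$(\Lambda+\eta)\sqrt d$. Integrating \eqref{descent}, we get for small $\eta$ that
\[
F(\Theta_{a'})-F(\Theta_a)\le-(t_{a'}-t_a)Yf(Y)(c_0-O(\eta))\le-\tfrac12c_0\eta R^2f(R).
\]

Partition $[t_{n_1},\infty)$ into consecutive blocks and let
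$F_R=\max\{F(\theta)\colon\|\nabla F(\theta)\|\le R\}$. Long blocks decrease $F$, and a short block
ends at a value of at most $F_R+O(\eta)$. Together with \eqref{within},
$\|\Theta_n\|\le r+K\sqrt d\,t_{n_1}$ for $n\le n_1$, and the coercivity of $F$, this proves the
uniform bound. Each long block lowers $F\ge0$ by a fixed amount, so a short block occurs.
Consequently $\limsup_nF(\Theta_n)\le F_R+O(\eta)$. Let $\eta\downarrow0$ and then
$R\downarrow R_*$; by compactness, $F_R\downarrow F_{R_*}$. The last claim follows from
$\frac\mu2\|\theta-\vartheta\|^2\le F(\theta)\le\|\nabla F(\theta)\|^2/(2\mu)$.
\end{proof}

\subsection{A priori bounds for arbitrary coordinatewise learning rates}

With arbitrary coordinatewise learning rates, $F$ can increase far away from its minimizer.
We replace it by a maximum of its partial minima.

\begin{prop}\label{downhill}
Let $F\colon\R^d\to\R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $\kappa=L/\mu$,
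$\eta>0$, and let $\theta\colon[0,T]\to\R^d$ be Lipschitz. Assume for almost all $t$ and all $i$
with $|\partial_iF(\theta(t))|>\eta$ that $\dot\theta_i(t)\,\partial_iF(\theta(t))\le0$. Then
$F(\theta(t))\le F(\theta(0))+(1+2\kappa)^d\eta^2/L$ for all $t$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{downhill}]
For $I\subseteq\{1,\dots,d\}$ and $x\in\R^d$ let $x^I$ minimize $F$ among the points that agree with
$x$ outside $I$, and let $F_I(x)=F(x^I)$. The function $F_I$ is convex, and
$F_I(x+h)\le F(x^I+h)$ with equality at $h=0$. Hence $F_I$ is differentiable with
$\nabla F_I(x)=\nabla F(x^I)$, and $\partial_iF_I=0$ for $i\in I$. Since
$\langle\nabla F(x^I),x-x^I\rangle=0$, co-coercivity gives the first of the inequalities
\begin{equation}\label{partial}
\|\nabla F-\nabla F_I\|^2\le2L(F-F_I),\qquad
2\mu(F_I-F_{I\cup\{i\}})\le|\partial_iF_I|^2\quad(i\notin I).
\end{equation}
The second holds because $F(x^I+h)\ge F_I(x)+\partial_iF_I(x)h_i+\frac\mu2h_i^2$ for $h$ supported in
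$I\cup\{i\}$. Define
\[
b_k=\bigl((1+2\kappa)^k-1\bigr)\eta^2/L\qquad\text{and}\qquad
V=\max_I\,\bigl(F_I+b_{|I|}\bigr).
\]
Then $F\le V\le F+b_d$ and $2\mu(b_{k+1}-b_k)=4Lb_k+4\eta^2>(\sqrt{2Lb_k}+\eta)^2$.

Let $I$ attain the maximum at $x$, let $k=|I|$, and let $i\notin I$. Comparing $I$ with
$\emptyset$ and with $I\cup\{i\}$ gives $F-F_I\le b_k$ and $F_I-F_{I\cup\{i\}}\ge b_{k+1}-b_k$ at $x$.
By \eqref{partial},
\[
|\partial_iF(x)-\partial_iF_I(x)|\le\sqrt{2Lb_k}<|\partial_iF_I(x)|-\eta .
\]
Thus $|\partial_iF(x)|>\eta$, and $\partial_iF(x)$ has the sign of $\partial_iF_I(x)$. For almost every $t$
the derivative of $V\circ\theta$ equals $\sum_{i\notin I}\partial_iF_I(\theta(t))\dot\theta_i(t)$ with $I$
maximizing at $\theta(t)$, and each summand is non-positive. So the Lipschitz function
$V\circ\theta$ is non-increasing, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}(i)]
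Let $\kappa=L/\mu$, $\Gamma=(3\kappa)^{(d+1)/2}$, and $R_N=\max_{n\le N}\|\Theta_n-\vartheta\|$. Choose $n_0$
with $L\Delta_n(\bar\beta)/\eps\le1/(8\Gamma)$ for $n>n_0$. On $[0,t_N]$ we have
$\|\dot\Theta\|\le(2LR_N+\sigma)/\eps$. For $n_0<n\le N$ and $t\in(t_{n-1},t_n]$ it follows that
\[
\|\hat m_n-\nabla F(\Theta(t))\|\le\rho LR_N+\sigma+\frac{2LR_N+\sigma}{8\Gamma}
\le\frac{LR_N}{2\Gamma}+2\sigma=:\eta .
\]
We may assume $\eta>0$. Proposition~\ref{downhill} applies on $[t_{n_0},t_N]$, and with strong
convexity it yields $R_N\le\sqrt\kappa R_{n_0}+\Gamma\eta/L$. Hence
$R_N\le2\sqrt\kappa R_{n_0}+4\Gamma\sigma/L$. Finally,
$R_n\le R_{n-1}+\gamma_1(2LR_{n-1}+\sigma)/\eps$ bounds $R_{n_0}$ by a constant multiple of $R_0+\sigma$.
\end{proof}

\section{Error amplification and divergence for well-conditioned quadratic SOPs}\label{sec:lower}

In this section we prove Theorem~\ref{main}. Adam moves each coordinate at roughly unit speed,
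so a block of $\nu^2$ equal coordinates moves at Euclidean speed $\nu$. We arrange blocks in levels
$0,\dots,J$, from large and fast to small and slow. The gradient error steers level $0$, and
each level steers the next one through the Hessian.

A slow level responds to the time average of the \emph{signs} of its partial derivatives. By
adjusting how long each sign lasts, the preceding level can push it in directions that are
orthogonal to the range of the coupling matrix. Only these directions are coupled to the following
level. The couplings then form a matrix with square zero, so the condition number stays bounded
while the gains multiply. Subsection~\ref{sec:objective} defines the objective,
Subsection~\ref{sec:steering} analyzes the steering, and the remaining subsections apply it.

\subsection{Construction of the objective function}\label{sec:objective}

We index $\R^4$ by $j\in\{0,1,2,3\}$ and define $p(\phi),q(\phi)\in\R^4$ by
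\[
p_j(\phi)=\cos(\phi-j\pi/4)\qquad\text{and}\qquad q_j(\phi)=\cos(\phi-3j\pi/4).
\]
The vectors $p(0),p(\pi/2),q(0),q(\pi/2)$ are orthogonal and have norm $\sqrt2$. The matrix
\[
B=\tfrac12\bigl(p(0)q(0)^\top+p(\pi/2)q(\pi/2)^\top\bigr)
\]
therefore satisfies $Bq(\phi)=p(\phi)$, $B^\top p(\phi)=q(\phi)$, $B^2=0$, and $\|B\|=1$. In
particular, $|Bx|_\infty$ and $|B^\top x|_\infty$ are at most $2|x|_\infty$.

\begin{lemma}\label{modulation}
There exist $\alpha\in(0,1)$ and a smooth map $R\colon\R\times[-1,1]^4\to[-1,1]^4$, $2\pi$-periodic
in its first argument, with the following property. For every $j$ and $\varsigma\in\{-1,1\}$ there is an
interval $\mathcal I$ of length $\pi+\alpha/2$ such that $\varsigma(BR(x,w))_j\le-\alpha/16$ whenever
$x\in\mathcal I+2\pi\mathbb Z$ and $w_j=\varsigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{modulation}]
Let $\phi_j=(j+2)\pi/4$. Let $\chi$ be smooth and $2\pi$-periodic with $\chi(0)=1$ and
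$\chi(l\pi/4)=0$ for $l=1,\dots,7$. Put $T(\phi,w)=\phi-\alpha\sum_jw_j\chi(\phi-\phi_j)$, with $\alpha$
so small that $\frac12\le\partial_\phi T\le2$ for $w\in[-2,2]^4$. Let $\Phi(\cdot,w)$ be the inverse
of $T(\cdot,w)$ and let $R=q\circ\Phi$, so that $BR=p\circ\Phi$.

The function $p_j$ is positive on $(\phi_j-\pi,\phi_j)$ and negative on $(\phi_j,\phi_j+\pi)$. Moreover,
$T(\phi_j,w)=\phi_j-\alpha w_j$ and $T(\phi_j\pm\pi,w)=\phi_j\pm\pi$. If $w_j=\varsigma$, the one of these
two intervals on which $\varsigma p_j<0$ is thus mapped onto an interval of length $\pi+\alpha$ that does
not depend on the other entries of $w$. Let $\mathcal I$ be this image, shortened by $\alpha/4$ at each end.
On $\mathcal I$ the value of $\Phi$ has distance at least $\alpha/8$ from the zeros of $p_j$, and
$\sin(\alpha/8)\ge\alpha/16$.
\end{proof}

Fix $\lambda\in(0,\alpha/128]$ with $1/\lambda\in\N$. Fix a smooth $\psi\colon\R\to[-1,1]$ with
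$\psi(x)=\operatorname{sign}(x)$ for $|x|\ge\lambda$, and apply it to vectors entrywise. Choose $C_0\ge1$ with
\[
|R(x,\psi(e))-R(x',\psi(e'))|_\infty\le C_0(|x-x'|+|e-e'|_\infty)
\]
for all $x,x'\in\R$ and $e,e'\in\R^4$. The numbers $\alpha,\lambda,C_0$ are absolute constants. Let
$G\ge32C_0/\lambda$ and $J\ge0$ be integers, and for $0\le k\le J+1$ put
\begin{equation}\label{scales}
\nu_k=(G/\lambda)^{J+1-k},\qquad a_k=(\lambda G)^{k-J-1},\qquad
\omega_k=\nu_k/a_k=G^{2(J+1-k)} .
\end{equation}
These will be the speed, the relative amplitude, and the relative rate of change of level $k$.

Let $d\ge5\nu_0^2$. Choose disjoint blocks $I_{k,j}\subseteq\{2,\dots,d\}$ with $\nu_k^2$ elements, for
$0\le k\le J$ and $0\le j\le3$. \emph{Level $k$} is the set $\bigcup_jI_{k,j}$. The vectors
$\bb_{k,j}=\nu_k^{-1}\mathbf 1_{I_{k,j}}$ and the first unit vector form an orthonormal basis of a
subspace $W\subseteq\R^d$. We define linear functions of $\theta\in\R^d$ by
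\[
s=\theta_1,\qquad y^k_j=\langle\bb_{k,j},\theta\rangle,\qquad y^{J+1}=s\,p(0),\qquad
z^k=y^k-GB^\top y^{k+1}\qquad(0\le k\le J),
\]
and the objective function by
\begin{equation}\label{objective}
F(\theta)=\frac12\Bigl(s^2+\sum_{k=0}^J\|z^k\|^2+\operatorname{dist}(\theta,W)^2\Bigr).
\end{equation}

\begin{lemma}\label{spectrum}
The eigenvalues of the Hessian of $F$ lie in $[(2G)^{-2},(2G)^2]$. Moreover, $\nabla F(W)\subseteq W$,
and $(s,z^0,\dots,z^J)$ are linear coordinates on $W$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{spectrum}]
We have $F(\theta)=\frac12\|\theta-\mathcal N\theta\|^2$ with
$\mathcal N\theta=G\sum_{k,j}(B^\top y^{k+1})_j\bb_{k,j}$. The operator $\mathcal N$ maps into $W$, vanishes on
$W^\perp$, and has norm at most $\sqrt2G$. Since $(B^\top)^2=0$ and $(\mathcal N\theta)_1=0$, we have
$\mathcal N^2=0$. So $\mathrm{Id}-\mathcal N$ has the inverse $\mathrm{Id}+\mathcal N$, and both have norm
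at most $2G$.
\end{proof}

The space $W$ consists of the vectors that are constant on each block and vanish outside the blocks
and the first coordinate. Since Adam acts coordinatewise, it stays in $W$ if its initial value and its
gradients lie in $W$.

\subsection{Steering one level by the preceding level}\label{sec:steering}

Given $\theta\in\R^d$, a scale $S>0$, and a clock value $\tau\in\R$, we define normalized positions
$\zeta^k$, targets $r^k$, tracking errors $e^k$, and commands $w^k$ in $\R^4$. Starting from $r^J=q(0)$, put
\begin{equation}\label{feedback}
\zeta^k=\frac{z^k}{a_kS},\qquad e^k=\zeta^k-r^k,\qquad w^k=\psi(e^k),\qquad
r^{k-1}=R(G\omega_k\tau,w^k)
\end{equation}
for $k=J,\dots,0$, omitting the last formula for $k=0$. The gradient error that we will use is
\begin{equation}\label{error}
\cE(\theta,S,\tau)=2a_0S\sum_jw^0_j\,\bb_{0,j},\qquad\text{so that}\qquad\|\cE\|\le4a_0S .
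\end{equation}
For $\theta\in W$, differentiation of \eqref{objective} gives
\begin{align}
\partial_iF+\cE_i&=\frac S{\omega_0}(\zeta^0_j+2w^0_j)&&(i\in I_{0,j}),\label{grad0}\\
\partial_iF&=\frac S{\omega_k}\bigl(\zeta^k-\lambda^{-1}B\zeta^{k-1}\bigr)_j
&&(i\in I_{k,j},\ k\ge1),\label{gradk}\\
\partial_1F&=s-\lambda^{-1}S\langle q(0),\zeta^J\rangle.\label{grads}
\end{align}
If $\varsigma\in\{-1,1\}$ and $\varsigma e^k_j\ge\lambda$, then $w^k_j=\varsigma$ and
$\varsigma\zeta^k_j\ge-1$. For $k=0$ this and \eqref{grad0} show that
\begin{equation}\label{push}
\varsigma e^0_j\ge\lambda\quad\Longrightarrow\quad
\varsigma(\partial_iF+\cE_i)\ge S/\omega_0\quad\text{for }i\in I_{0,j}.
\end{equation}
We also use repeatedly that $f(x)\ge1-\lambda/2$ for $x\ge2\eps/\lambda$.

\begin{lemma}\label{transfer}
Let $\Theta$ be an Adam process in $W$, and let $u^k_j(t)$ be the common value of $U_i(t)$ for
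$i\in I_{k,j}$. Let $S$ and $\tau$ be Lipschitz functions on a time interval $\mathcal T$, and evaluate
\eqref{feedback} at $(\Theta(t),S(t),\tau(t))$. Assume almost everywhere on $\mathcal T$ that
\begin{gather}
S\ge2\eps\omega_0/\lambda,\qquad|S\dot\tau-1|\le\lambda,\qquad
|\dot S|\max\nolimits_k|\zeta^k|_\infty\le4,\label{H1}\\
|U_i-f(\partial_iF(\Theta))|\le\lambda/2\qquad\text{for all $i$ outside level $0$}.\label{H2}
\end{gather}
Then the following statements hold.
\begin{enumerate}
\item For $0\le k\le J$ we have $|S\dot e^k+\omega_ku^k|_\infty\le4\lambda\omega_k$ almost everywhere on $\mathcal T$.
\item Let $1\le k\le J$ and $\varsigma\in\{-1,1\}$. If $\varsigma e^k_j\ge\lambda$ and
$|e^{k-1}|_\infty\le3\lambda$ on $[t',t'']\subseteq\mathcal T$, then
\begin{equation}\label{decrease}
\varsigma\bigl(e^k_j(t'')-e^k_j(t')\bigr)\le\lambda-\lambda\omega_k\bigl(\tau(t'')-\tau(t')\bigr).
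\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{transfer}]
Put $u^{J+1}=U_1\,p(0)$. Then $\dot y^k=-\nu_ku^k$ for $0\le k\le J+1$, and
$|u^k|_\infty\le1+\lambda$ for $k\ge1$ by \eqref{H2}. As $G\nu_{k+1}=\lambda\nu_k$, we have
\[
S\dot\zeta^k=-\omega_k\bigl(u^k-\lambda B^\top u^{k+1}\bigr)-\dot S\zeta^k\qquad(0\le k\le J).
\]
Since $\lambda\omega_k\ge32$, this gives
$|S\dot\zeta^k+\omega_ku^k|_\infty\le2\lambda(1+\lambda)\omega_k+4\le3\lambda\omega_k$. For (i) it remains to
show that $|S\dot r^k|_\infty\le\lambda\omega_k$. This holds for $k=J$ because $r^J$ is constant. If it holds
for some $k\ge1$, then $|S\dot e^k|_\infty\le(1+5\lambda)\omega_k\le2\omega_k$, and therefore
\[
|S\dot r^{k-1}|_\infty\le C_0(2G\omega_k+2\omega_k)\le\lambda G^2\omega_k=\lambda\omega_{k-1}.
\]
Downward induction proves (i).

For (ii), take $\mathcal I$ from Lemma~\ref{modulation}. Let $\Sigma$ equal $1$ on
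$\mathcal I+2\pi\mathbb Z$ and $-1$ elsewhere. On $[t',t'']$ we have $w^k_j=\varsigma$. Whenever
$\Sigma(G\omega_k\tau)=1$, \eqref{gradk} and $\zeta^{k-1}=r^{k-1}+e^{k-1}$ thus give, for $i\in I_{k,j}$,
\[
\varsigma\,\partial_iF\ge\frac S{\omega_k}\Bigl(-1+\frac{\alpha}{16\lambda}-6\Bigr)
\ge\frac S{\omega_k}\ge\frac{2\eps}\lambda ,
\]
so that $\varsigma u^k_j\ge1-\lambda$. At the other times $\varsigma u^k_j\ge-1-\lambda$. By (i) and \eqref{H1},
\[
\varsigma\dot e^k_j\le-\frac{\omega_k}S\bigl(\Sigma(G\omega_k\tau)-5\lambda\bigr)
\le-\omega_k\dot\tau\bigl(\Sigma(G\omega_k\tau)-7\lambda\bigr).
\]
The function $\Sigma$ has mean $\alpha/(2\pi)\ge8\lambda$, so
$\int_{x'}^{x''}\Sigma\ge8\lambda(x''-x')-4\pi$ for $x'\le x''$. Integrating and using
$4\pi/G\le\lambda$ proves \eqref{decrease}.
\end{proof}

\subsection{Amplification of bounded gradient errors}

\begin{prop}\label{bounded}
Let $F$ be given by \eqref{objective}, let the learning rates be admissible, and let
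$\sigma\ge8\eps\nu_0/\lambda$. Then there exists an Adam process with $\Theta_0=0$ and
$(0,\sigma)$-accurate gradients such that $\liminf_n\|\Theta_n\|\ge\sigma/(G^2a_0)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{bounded}]
Let $S=\sigma/(4a_0)$ and $\tau(t)=t/S$. Then \eqref{H1} holds. Define the process recursively by
\[
g_n=\cG(t_{n-1}),\qquad\text{where}\qquad\cG(t)=\nabla F(\Theta(t))+\cE(\Theta(t),S,\tau(t)).
\]
It stays in $W$, and its gradients are $(0,\sigma)$-accurate by \eqref{error}. Since $|U|_\infty\le K$, the
function $\cG$ has a finite Lipschitz constant $C_1$. Hence $\mathcal D_{n,i}(\cG_i(t))\le C_1\Delta_n$ for
$t\in(t_{n-1},t_n]$. By \eqref{close}, $|U_i-f(\cG_i)|\le\lambda/2$ for all $i$ and all large $t$. In
particular, \eqref{H2} holds for large $t$, and from now on we consider only such times.

If $\varsigma e^0_j\ge\lambda$, then $\varsigma u^0_j\ge1-\lambda$ by \eqref{push}, and
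Lemma~\ref{transfer}(i) gives $\varsigma S\dot e^0_j\le-(1-5\lambda)\omega_0$. So \eqref{decrease} also holds for
$k=0$, on every interval on which $\varsigma e^0_j\ge\lambda$.

Suppose that $e^k_j$ satisfies \eqref{decrease}, for both signs, on all sufficiently late intervals on which
$\varsigma e^k_j\ge\lambda$. Since $\tau\to\infty$, it then reaches $[-\lambda,\lambda]$ and afterwards stays
in $[-2\lambda,2\lambda]$. Induction on $k$ with Lemma~\ref{transfer}(ii) therefore shows that
$|e^k|_\infty\le2\lambda$ for all $k$ and all large $t$. For these times
$\|\zeta^J\|\ge\sqrt2-4\lambda\ge1$, and Lemma~\ref{spectrum} gives
\[
\|\Theta(t)\|\ge\frac{\|z^J\|}{2G}\ge\frac{a_JS}{2G}=\frac{\sigma}{8\lambda G^2a_0}
\ge\frac\sigma{G^2a_0}.\qedhere
\]
\end{proof}

\subsection{Divergence for i.i.d.\ data}

We now use the first coordinate as the scale and its logarithm as the clock. Level $J$ pushes this
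coordinate outwards, so the whole configuration grows. Rare spikes cancel the error $\cE$ in
expectation, and Adam nearly ignores them.

\begin{prop}\label{iid}
Let $F$ be given by \eqref{objective}, let $M_0,N\in\N$, let $\fp=(4(K+1)NM_0)^{-1}$, and assume
\begin{equation}\label{memory}
K\beta_2^{N/2}\le\lambda\fp/64 .
\end{equation}
Let $X$ and $X_{n,m}$ be as in Theorem~\ref{main}. Then there exists $\LL\in C^\infty(\R^d\times\R,\R)$ with
$\E[\LL(\cdot,X)]=F$ such that the error $\nabla_\theta\LL(\theta,X)-\nabla F(\theta)$ is bounded in norm by
$36G^2a_0\fp^{-1}\|\nabla F(\theta)\|$ for every value of $X$, and by $36G^2a_0\fp^{-1/2}\|\nabla F(\theta)\|$ in
$L^2$. Moreover, for all $M\le M_0$, all admissible learning rates, and all $P<1$ there exists
$\Theta_0\in W$ such that the Adam process with batch size $M$ stays in $W$ and satisfies \eqref{diverge}.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{iid}]
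In this proof \eqref{feedback} is evaluated with $S=s$ and $\tau=\log s$ on the half-space $\{s>0\}$.

\emph{Step 1: the loss function.} Let $b$ be smooth and $1$-periodic with $0\le b\le2/\fp$ and
$\int_0^1b=1$, and let $b$ vanish on $[\fp,1]$. Put $h=1-b$. Then $|h|\le2/\fp$ and $\int_0^1h^2\le2/\fp$.
Let $H$ be the periodic antiderivative of $h$ with mean zero. Let $\varrho$ be smooth with
$0\le\varrho(s)\le|s|$, $\varrho(s)=0$ for $s\le1/2$, and $\varrho(s)=s$ for $s\ge1$. Define
$\varphi_j=2a_0\varrho(s)w^0_j$, extended by zero to $s\le0$. For $s\ge1$ we have
$\sum_j\varphi_j\bb_{0,j}=\cE$.

The functions $\varphi_j$ are smooth and have bounded gradients. Indeed,
\[
\nabla w^k_j=\psi'(e^k_j)(\nabla\zeta^k_j-\nabla r^k_j),\qquad
s\nabla\zeta^k_j=a_k^{-1}\nabla z^k_j-\zeta^k_j\nabla s,\qquad s\nabla\tau=\nabla s,
\]
and $|\zeta^k_j|\le2$ wherever $\psi'(e^k_j)\ne0$. By downward induction, $s\nabla r^k$ and $s\nabla w^k$ are
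bounded for all $k$. For $\eta>0$ define
\[
\LL(\theta,x)=F(\theta)+\eta\sum_j\varphi_j(\theta)H(x+y^0_j/\eta).
\]
Then $\E[\LL(\cdot,X)]=F$ and
\begin{equation}\label{samplegrad}
\nabla_\theta\LL(\theta,x)=\nabla F(\theta)+\sum_j\varphi_j(\theta)h(x+y^0_j/\eta)\bb_{0,j}
+\mathcal R(\theta,x),
\end{equation}
where $\mathcal R=\eta\sum_jH(x+y^0_j/\eta)\nabla\varphi_j$ vanishes for $s\le1/2$. Fix $\eta$ so small that
$\|\mathcal R\|\le\min\{a_0/2,\lambda\eps/(16K)\}$. The error in \eqref{samplegrad} is then at most
$9a_0|s|/\fp$ pointwise and at most $9a_0|s|/\sqrt\fp$ in $L^2$. Since $|s|\le4G^2\|\nabla F(\theta)\|$ by
Lemma~\ref{spectrum}, the two error bounds follow. The function $\LL-F$ depends only on $x$ and the
projection of $\theta$ onto $W$. Hence Adam stays in $W$ if it starts there.

\emph{Step 2: the frequency of spikes.} For $s_0>1$ let $\Theta_0\in W$ be the point with $s=s_0$ and
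$e^0=\dots=e^J=0$. It exists by Lemma~\ref{spectrum}. We will take $s_0$ large. Say that step $n$ has a
\emph{$j$-spike} if $b(X_{n,m}+y^0_j(\Theta_{n-1})/\eta)\ne0$ for some $m\le M$. For $t\in(t_{n-1},t_n]$ let
$\chi_j(t)=1$ if some step $l\ge1$ with $n-N<l\le n$ has a $j$-spike, and let $\chi_j(t)=0$ otherwise.

Given the past, the arguments of $b$ are independent and uniform modulo one. For fixed $j$ the spike
indicators are therefore i.i.d., their law does not depend on $s_0$, and
$\E[\chi_j(t)]\le NM\fp\le1/(4(K+1))$. Put $Z_j(t)=\int_0^t(\chi_j-\E[\chi_j])$. The variables $\chi_j(t_n)$
are independent along each residue class of $n$ modulo $N$, and $\sum_n(\gamma_n/t_n)^2\le\sum_nn^{-2}<\infty$.
Kolmogorov's strong law gives $Z_j(t)/t\to0$ almost surely. As the law of $Z_j$ does not depend on $s_0$,
the probability of the event
\begin{equation}\label{event}
|Z_j(t)|\le\eta_1(s_0+t)\quad\text{for all $t\ge0$ and all $j$},\qquad
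\eta_1=\frac{\lambda}{4(K+1)\omega_0},
\end{equation}
tends to one as $s_0\to\infty$. We argue on this event from now on.

\emph{Step 3: growth up to an exit time.} Let
$\cG(t)=\nabla F(\Theta(t))+\sum_j\varphi_j(\Theta(t))\bb_{0,j}$. This function has a deterministic Lipschitz
constant $C_1$ that does not depend on $s_0$. Choose $n_0$ with $C_1\Delta_n\le\lambda\eps/(16K)$ for $n>n_0$.
For such $n$, for $t\in(t_{n-1},t_n]$, and for $i$ outside level $0$, \eqref{samplegrad} gives
$\mathcal D_{n,i}(\cG_i(t))\le\lambda\eps/(8K)$. By \eqref{close}, condition \eqref{H2} holds for all $t>t_{n_0}$.

On $[0,t_{n_0}]$ the process moves by at most $K\sqrt d\,t_{n_0}$. Hence $\zeta^k$, $\tau$, and $e^k$ change by
$O(1/s_0)$. We take $s_0$ so large that $|e^k|_\infty\le\lambda$ and $|S-s_0|\le s_0/8$ on this interval, and
that $s_0/2\ge\max\{1,t_{n_0},2\eps\omega_0/\lambda\}$. Let
\[
T=\inf\{t\ge t_{n_0}\colon S(t)\le s_0/2\text{ or }\max\nolimits_k|e^k(t)|_\infty\ge3\lambda\}.
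\]
Between $t_{n_0}$ and $T$ we have $\langle q(0),\zeta^J\rangle\ge1$, so $\partial_1F\le-S$ by \eqref{grads}.
By \eqref{H2}, $S\dot\tau=\dot S=-U_1\in[1-\lambda,1+\lambda]$. Thus \eqref{H1} holds there, and for all finite
$0\le t'\le t\le T$ we get
\begin{equation}\label{growth}
S(t)\ge(s_0+t)/2\qquad\text{and}\qquad S(t')\le2S(t).
\end{equation}
It remains to prove that $T=\infty$.

\emph{Step 4: the exit time is infinite.} Suppose that $T<\infty$. Then $S(T)>s_0/2$, so
$\varsigma e^k_j(T)=3\lambda$ for some $k,j,\varsigma$. Let $t'\in[t_{n_0},T)$ be the last time with
$\varsigma e^k_j(t')=\lambda$. On $[t',T]$ the function $\varsigma e^k_j$ is at least $\lambda$ and rises by $2\lambda$.
For $k\ge1$ this contradicts \eqref{decrease}.

Let $k=0$, $i\in I_{0,j}$, and $t\in(t',T]\cap(t_{n-1},t_n]$ with $\chi_j(t)=0$. All $j$-spikes so far occurred in
steps $l\le n-N$, and $\sum_{l\le n-N}c_{n,l}(\beta_2)\le\beta_2^N$. By \eqref{samplegrad} and \eqref{growth}, the
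spikes in such a step change $g_{l,i}$ by at most $2|\varphi_j(\Theta_{l-1})|/(\nu_0\fp)\le8S(t)/(\omega_0\fp)$.
With \eqref{memory} we obtain
\[
\mathcal D_{n,i}(\cG_i(t))\le\frac{\lambda\eps}{8K}+\frac{8\beta_2^{N/2}S(t)}{\omega_0\fp}
\le\frac\lambda{8K}\Bigl(\eps+\frac{S(t)}{\omega_0}\Bigr).
\]
Now \eqref{push} and \eqref{close} give $\varsigma u^0_j(t)\ge1-\lambda$. When $\chi_j(t)=1$ we still have
$|u^0_j(t)|\le K$. By Lemma~\ref{transfer}(i), almost everywhere on $[t',T]$,
\[
\varsigma\dot e^0_j\le\frac{\omega_0}S\bigl(-1+5\lambda+(K+1)\chi_j\bigr)
\le\frac{\omega_0}S\Bigl(-\frac12+(K+1)\dot Z_j\Bigr).
\]
By \eqref{event} and \eqref{growth} we have $|Z_j|/S\le2\eta_1$. Since $0\le\dot S\le2$, integration by parts gives
$\int_{t'}^T\dot Z_j/S\le4\eta_1+4\eta_1\int_{t'}^T1/S$. Therefore
\[
2\lambda=\varsigma\bigl(e^0_j(T)-e^0_j(t')\bigr)
\le\lambda+\Bigl(\lambda-\frac{\omega_0}2\Bigr)\int_{t'}^T\frac1S\le\lambda ,
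\]
a contradiction. So $T=\infty$, and \eqref{growth} yields $\|\Theta_n\|\ge S(t_n)\ge t_n/2$ for all $n$.
\end{proof}

\subsection{Choice of the gain and the number of levels}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $G=\lceil\max\{32C_0/\lambda,\lambda^{-2/\delta}\}\rceil$ and $\kappa=16G^4$. Then
$\lambda G\ge(G/\lambda)^{1-\delta}$. For large $d$ let $J\ge0$ be maximal with $8\nu_0/\lambda\le\sqrt d$, and let $F$
be given by \eqref{objective}. By Lemma~\ref{spectrum}, its condition number is at most $\kappa$ and
$\mu\ge(2G)^{-2}$. Maximality gives $\nu_0>\lambda^2\sqrt d/(8G)$. So \eqref{scales} implies
\begin{equation}\label{a0}
a_0\le\nu_0^{-(1-\delta)}\le C_\delta\,d^{-1/2+\delta/2}
\end{equation}
with $C_\delta$ depending only on $\delta$.

If $\sigma\ge\eps\sqrt d$, Proposition~\ref{bounded} applies and yields
$\liminf_n\|\Theta_n\|\ge(4G^4a_0)^{-1}\sigma/\mu$. By \eqref{a0}, this proves (i) for all $d$ beyond a bound $d_0$
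that depends only on $\delta$.

For (ii) take $N=\lceil(\log d)^2\rceil$. Then $\beta_2^{N/2}$ decays faster than every power of $d$. So
\eqref{memory} holds for all $M_0\le d$ once $d$ is large in terms of $\beta_1$ and $\beta_2$. Since
$\fp^{-1}=4(K+1)NM_0$, the bounds of Proposition~\ref{iid} and \eqref{a0} imply \eqref{noise} once $d$ is large in
terms of $\delta,\beta_1,\beta_2$. The same proposition gives \eqref{diverge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{universal}(ii)]
Let $G=\lceil32C_0/\lambda\rceil$ and $M_0=1$. Fix $\beta_2\in(\beta_1^2,1)$ and an $N$ that satisfies \eqref{memory}.
For each $J$, Proposition~\ref{iid} provides a divergent path of Adam whose iterates and gradients lie in $W$.
Its relative gradient errors are at most $Ca_0\le C\,32^{-(J+1)}$, with $C$ independent of $J$.

Express this path in the orthonormal basis of $W$, which has $4J+5$ elements. The factors
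$(\eps+\sqrt{\hat v_{n,i}})^{-1}$ are constant on blocks. In this basis they therefore act as a diagonal matrix
with entries in $(0,1/\eps]$. We obtain a divergent process of the form \eqref{general} in $\R^{4J+5}$ for the
objective $F|_W$, whose condition number is at most $16G^4$. For large $J$ we have
$C\,32^{-(J+1)}\le2^{-(4J+5)}$.
\end{proof}

\end{document}
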